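# The Complexity of Equivalence Testing for Transformers with Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two neural networks are equivalent if they compute the same real function. The equivalence tests analyzed so far for neural network compilers allow one exponential on each path and no square roots, so they do not cover multi-layer transformers with normalization. We determine the complexity of the problem for networks of arbitrary depth built from softmax, sigmoid, SiLU, GELU, logarithms and normalization layers. It is polynomial-time equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. In particular, it can be solved deterministically with polynomially many exact operations on rational numbers, and it lies in the counting hierarchy. The result is unconditional for *anchored* networks, which include bias-free transformers with rational weights and transformers with symbolic weights. For arbitrary rational biases and no logarithms, it holds unconditionally for equivalence at all temperatures. At temperature one it holds under a checkable nondegeneracy condition or, if no GELU unit has a nonzero constant input, under Schanuel's conjecture.

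## 1 Introduction

Proposed by Vaswani et al. [23], the transformer alternates softmax attention with feed-forward blocks and attaches a normalization layer [3, 29] to each block. Trained models are routinely rewritten. Kernels are fused, normalization factors are moved through matrix products, and weights are transformed by symmetries. Each rewrite is supposed to leave the function unchanged over the reals, and both optimizing compilers [26] and kernel verifiers [10] need to check that it does. The same question underlies identifiability, where one asks whether two parameter values represent one function.

Comparing outputs numerically does not answer the question efficiently. For example, the functions
$$x\qquad\text{and}\qquad x+\Big(\frac{x}{2\sqrt{1+x^2}}\Big)^{2^L}\tag{1}$$
are computed with $O(L)$ gates, yet they differ by less than $2^{-2^L}$ at every real input. The usual remedy is to evaluate in a finite field, but normalization obstructs this. A finite field has no distinguished positive square root, and $L$ nested square roots can require an extension of degree $2^L$.

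**Related works.** Equivalence of ReLU networks is coNP-complete [27]. For sigmoid networks, verification of general specifications is equivalent to Tarski's exponential function problem, whose decidability is open [13]. Fefferman [11] and Vlačić and Bölcskei [24] described when feed-forward tanh networks coincide, but their networks have no attention or normalization.

The closest work on the algorithmic side is that of Li and Wu [14]. They gave a randomized black-box test for circuits with at most one exponential on each path and no square roots. Its guarantee depends on the number of terms in the expanded circuit. Driscoll et al. [10] proved decidability of identities $\sum_i p_ie^{h_i}=0$ with polynomial $p_i,h_i$.

General symbolic methods apply at any depth. Risch's structure theorem [17] gives zero tests for elementary functions relative to their constants, and Richardson [16] handles the constants under Schanuel's conjecture. Neither comes with a polynomial bound. Clemente [8] decides in doubly exponential time whether a power series defined by polynomial differential equations over $\mathbb Q$ is zero. For algebraic power series, which exclude softmax, Balaji et al. [4] placed zero testing in the counting hierarchy. To our knowledge, the complexity has remained open when nested exponentials and normalization occur together.

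**Problem setting.** A *network* of size $s$ with $d\ge1$ inputs is a list of gates $g_1,\dots,g_s$. The first $d$ gates are the inputs $x_1,\dots,x_d$. Every other gate $g_i$ is the constant $1$ or one of
$$g_a\pm g_b,\quad g_ag_b,\quad 1/g_a,\quad \sqrt{g_a},\quad \exp g_a,\quad \log g_a,\quad \operatorname{erf}g_a,\qquad a,b<i .$$
The output is $f=g_s$. A rational weight costs a number of gates linear in its bit length. The model expresses softmax attention at a given context length, dense softmax routing, sigmoid, tanh, SiLU and GELU. It also expresses layer normalization and
$$\mathrm{RMS}_\varepsilon(h)=\frac{h}{\sqrt{\varepsilon+\|h\|^2/k}},\qquad h\in\mathbb R^k,$$
where $\varepsilon\ge0$ is called the *stabilizer*.

A network is *regular* at a point if its reciprocal gates receive nonzero values there and its square root and logarithm gates receive positive values. We write $f\equiv0$ if $f$ vanishes near the origin. By analyticity, this is the same as vanishing on any connected open set of regular points that contains the origin. For transformers with positive stabilizers, it means vanishing on all of $\mathbb R^d$. Two networks are compared by subtracting their outputs, so the *equivalence problem* is to decide whether $f\equiv0$.

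PosSLP asks whether an integer, given by a circuit over $\{1,+,-,\times\}$, is positive. It lies in the counting hierarchy, hence in PSPACE [1]. We call a problem *PosSLP-complete* if it is equivalent to PosSLP under deterministic polynomial-time Turing reductions. Assumptions on a network are treated as promises on the input.

**Contributions.** We classify the equivalence problem in three settings, summarized in Table 1.

*1. Normalized softmax networks:* We construct a single input that separates every pair of inequivalent anchored networks of a given size without erf gates. We then show that the outputs at this input can be compared with polynomially many exact rational operations. Conversely, one normalization layer without a stabilizer makes the problem PosSLP-hard.

*2. Normalized GELU networks:* We prove an algebraic independence theorem for exponentials and error functions together. It lets us replace erf gates by fresh inputs, so GELU does not change the complexity.

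*3. Networks with arbitrary biases:* We decide equivalence at all temperatures unconditionally and give conditions under which this is the same as equivalence at temperature one. For encoders over a finite vocabulary without positional encodings, the test covers all context lengths at once.

*Table 1: Complexity of equivalence at arbitrary depth, with normalization.*

| Networks | Condition | Complexity | Theorems |
|---|---|---|---|
| No erf gates | Anchored | PosSLP-complete | 1, 2 |
| All gates | Anchored | PosSLP-complete | 3 |
| Arbitrary biases, no log gates | All temperatures | PosSLP-complete | 4 |
| Arbitrary biases, no log gates | Temperature one, nondegenerate | PosSLP-complete | 5 |

**Organization.** Sections 2, 3 and 4 treat the three settings in turn, and Section 5 discusses what remains open. All proofs are in the supplement.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\partial_k=\partial/\partial x_k$. The *length* $L(P)$ of a polynomial is the sum of the absolute values of its coefficients. The *order* of a nonzero power series is the least degree of a nonzero term. Transcendence degree is denoted by $\operatorname{trdeg}$. Throughout, $\mu(s):=(4s)^{9s}$.

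## 2 Normalized Softmax Networks

This section concerns networks without erf gates, which we call *erf-free*.

**Assumptions.** We call a network, with or without erf gates, *anchored* if it satisfies the following two conditions.

*(A.1)* The network is regular at the origin.

*(A.2)* At the origin, every exp gate and every erf gate receives $0$, and every log gate receives $1$.

**Example.** Consider a transformer with rational weights, positive stabilizers and no biases, such as LLaMA [21] with its rotary tables stored as rationals. When all token embeddings are zero, every hidden vector, attention score and preactivation is zero, so the network is anchored. A transformer with biases is also anchored when its weights and biases are treated as inputs. This is the relevant case for a compiler, whose rewrites must be valid for all weights.

Our first result bounds how many Taylor coefficients two different networks can share.

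**Proposition 1.** *If an anchored erf-free network of size at most $s$ has output $f\not\equiv0$, then $f$ has order at most $\mu(s)$.*

### 2.1 Upper bound

**Challenges.** The order can be exponential in $s$, as (1) shows, so we cannot list the Taylor coefficients. Instead we evaluate the network so close to the origin that the first nonzero term dominates. This requires a lower bound on that term, and a way to compute exponentials and logarithms to exponentially many digits with few operations.

With $\mu=\mu(s)$, define
$$e_k=(\mu+1)^d+(\mu+1)^{k-1}\quad(k\in[d]),\qquad s_1=s+1+2d\lceil\log_2e_d\rceil,$$
$$M=\mu(s_1),\qquad t_*=2^{-4M^2},\qquad x^*=(t_*^{e_1},\dots,t_*^{e_d}).\tag{2}$$
The point $x^*$ depends only on $s$ and $d$, and $\log M$ is polynomial in $s$.

**Proposition 2.** *Every anchored erf-free network with $d$ inputs and size at most $s$ is regular at $x^*$. If $f\equiv0$, then $f(x^*)=0$. Otherwise $|f(x^*)|\ge2^{-5M^3}$.*

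**Theorem 1.** *Equivalence of anchored erf-free networks can be decided deterministically with polynomially many arithmetic operations and comparisons on rational numbers. It therefore reduces to PosSLP in polynomial time.*

Appendix A proves the theorem together with both propositions. We add two remarks.

*(i) Size of the gap:* The gap in Proposition 2 is $2^{-2^{\mathrm{poly}(s)}}$, however deeply the exponentials are nested. By (1), a doubly exponential gap is unavoidable at any test point.

*(ii) Origin of the tools:* The combination of a separation bound with Newton's method is due to Tiwari [20] for sums of square roots and was developed further in [1, 15]. Bounds on the order of vanishing are a known route to zero tests [22], and we use the bound of Gabrielov [12]. The fast evaluation of exponentials and logarithms follows [6, 7].

### 2.2 Lower bound

The converse rests on the fact that normalization removes a scalar factor but keeps its sign.

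**Theorem 2.** *PosSLP reduces in polynomial time to equivalence of two anchored networks that are regular everywhere, each consisting of ring operations followed by one $\mathrm{RMS}_0$ layer. It also reduces to equivalence of anchored networks built from ring operations, reciprocals and one $\mathrm{RMS}_1$ layer.*

The proof is in Appendix B.1. Multiplication gates do not take us outside standard architectures, because two SwiGLU units compute
$$\mathrm{SiLU}(a)\,b-\mathrm{SiLU}(-a)\,b=ab.\tag{3}$$
A related simulation of arithmetic circuits by networks was used in [9] to study training.

## 3 Normalized GELU Networks

We now allow erf gates, which are needed for $\mathrm{GELU}(u)=\frac u2\big(1+\operatorname{erf}(u/\sqrt2)\big)$. We know of no way to compute erf to exponentially many digits with polynomially many operations, so we remove these gates instead.

### 3.1 Algebraic independence

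The next proposition implies that oddness is the only property of erf that an identity between anchored networks can use.

**Proposition 3.** *Let $w_1,\dots,w_r$ and $v_1,\dots,v_\ell$ be holomorphic germs at $0\in\mathbb C^d$. Suppose that no nontrivial rational combination of the $w_j$ is constant, that no $v_k$ is constant, and that $v_k\ne\pm v_{k'}$ for $k\ne k'$. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(x_1,\dots,x_d,\ (w_j,e^{w_j})_{j\in[r]},\ (v_k,\operatorname{erf}v_k)_{k\in[\ell]}\big)\ \ge\ d+r+\ell .$$

The case $\ell=0$ follows from Ax's theorem [2]. Our proof in Appendix C.2 extends the method of differential forms of [2, 18]. Towers containing error functions have also been studied in symbolic integration [19].

### 3.2 Equivalence and effective dimension

**Theorem 3.** *Equivalence of anchored networks, with all gates allowed, is PosSLP-complete.*

The proof is in Appendix B.2. Applying the theorem to determinants gives a procedure for the linear independence questions that arise in identifiability.

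**Corollary 1.** *The following can be computed in polynomial time with a PosSLP oracle:*

*(a) the dimension of the linear span of the outputs of given anchored networks;*

*(b) the number $\max_\theta\dim\operatorname{span}\{\partial_{\theta_j}f(\cdot\,;\theta):j\in[W]\}$, for an anchored erf-free network $f(x;\theta)$ with $\theta\in\mathbb R^W$ that is regular everywhere.*

The number in (b) counts the parameters of an architecture that remain after its continuous symmetries are removed. The proof is in Appendix B.3.

## 4 Normalized Networks with Arbitrary Biases

Fixed nonzero biases violate (A.2). We restore the anchor by letting the temperature vary.

### 4.1 Free temperature

**Problem setting.** For a network $\mathcal N$ and an inverse temperature $\beta\ge0$, let $\mathcal N_\beta$ be obtained by reading each gate $\exp u$ as $\exp(\beta u)$ and each gate $\operatorname{erf}u$ as $\operatorname{erf}(\beta u)$. We still call $u$ the argument of the gate, and we write $f_\beta$ for the output. We replace (A.1) and (A.2) by one assumption.

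*(A.3)* The network has no log gates, and $\mathcal N_\beta$ is regular at the origin for every $\beta\ge0$.

Transformers with positive stabilizers satisfy (A.3), whatever their weights and biases.

**Theorem 4.** *Under (A.3), deciding whether $f_\beta\equiv0$ for all $\beta\ge0$ is PosSLP-complete. Moreover, there is a countable set $B$, independent of the network, such that $f_\beta\equiv0$ for one $\beta\in[0,\infty)\setminus B$ implies $f_\beta\equiv0$ for all $\beta\ge0$.*

By an *encoder* we mean a rational embedding of a finite vocabulary, followed by unmasked softmax attention layers and token-wise networks. We assume that there are no positional encodings, and that the token-wise networks have no log gates and are regular at all inputs and temperatures.

**Corollary 2.** *Deciding whether two encoders have the same outputs on all strings of all lengths, at all temperatures, reduces to PosSLP in polynomial time.*

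Both statements are proved in Appendix B.4. The corollary concerns real-valued outputs. For transformers used as language recognizers, equivalence over all lengths is undecidable in general [28].

### 4.2 Unit temperature

A positive answer in Theorem 4 is also valid at $\beta=1$. A negative answer could in principle be overturned there by a numerical coincidence. Ruling this out for the networks $\exp(\exp1)-c$ with $c\in\mathbb Q$ would prove that $e^e$ is irrational, which is open. The following condition excludes such constants.

**Definition 1 (Nondegeneracy).** Regard the arguments of the gates as functions of $(x,\beta)$. A network is *nondegenerate* if:

1. every real linear combination of its exp arguments that does not depend on $x$ does not depend on $\beta$ either;
2. every erf argument that does not depend on $x$ is zero.

When two models are compared, the condition applies to the network computing their difference.

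**Example.** Let $\sigma$ be the sigmoid. The network $\sigma\big(\mathrm{RMS}_1(\sigma(x+1))+1\big)$ is nondegenerate. Indeed, for $\beta>0$ one of its two exp arguments is unbounded in $x$, while the other is bounded and nonconstant. The network $\exp(\exp1)$ is degenerate.

Schanuel's conjecture states that
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\kappa_1,\dots,\kappa_a,e^{\kappa_1},\dots,e^{\kappa_a})\ge a\tag{4}$$
whenever $\kappa_1,\dots,\kappa_a\in\mathbb C$ are linearly independent over $\mathbb Q$. For algebraic $\kappa_j$, this is the Lindemann–Weierstrass theorem.

**Theorem 5.** *Under (A.3), $f_1\equiv0$ implies $f_\beta\equiv0$ for all $\beta\ge0$ in each of the following cases:*

*(a) the network is nondegenerate;*

*(b) Schanuel's conjecture holds, and no erf gate of $\mathcal N_1$ has a nonzero constant argument.*

*In either case, equivalence at temperature one is PosSLP-complete. Nondegeneracy can be checked in polynomial time with a PosSLP oracle.*

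The proof is in Appendix B.5.

## 5 Discussion

We have shown that, for anchored networks, nested softmax, GELU and normalization layers make equivalence no harder than finding the sign of an integer computed by a circuit. The analysis has two implications for testing models.

*(i) Test design:* For anchored erf-free networks, one fixed input detects every discrepancy. The cost lies entirely in the precision with which the outputs are compared.

*(ii) Role of biases:* Open questions of transcendence theory arise only when fixed constants enter the transcendental gates. They disappear for bias-free models, for symbolic weights and for a free temperature.

The results have two limitations. First, PosSLP is not known to be solvable in polynomial time, so our algorithm is not efficient in the bit model. Our lower bound uses either a zero stabilizer or an unrestricted reciprocal. For transformers with neither, we prove only the upper bound, and a randomized polynomial-time test remains possible. Second, degenerate networks at temperature one are handled only under Schanuel's conjecture, and not at all if an erf gate has a nonzero constant argument.

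# Supplement to "The Complexity of Equivalence Testing for Transformers with Normalization"

## A Proof of Theorem 1

**Proof overview.** Step 1 shows that the gates satisfy a polynomial system of differential equations. Step 2 deduces Proposition 1. Step 3 reduces to one input, and Step 4 bounds the Taylor coefficients, which gives Proposition 2. Step 5 evaluates the network at the test point.

We use two published results.

*Multiplicity estimate* [12]. Let $\xi$ be a vector field on $\mathbb C^n$ with polynomial coefficients of degree at most $q\ge1$, and suppose $\xi(y_0)\ne0$. Let $P$ be a polynomial of degree at most $p$, where $p\ge n-1$, that does not vanish identically on the trajectory through $y_0$. Then the order of $P$ along this trajectory at $y_0$ is at most
$$2^{2n-1}\sum_{i=1}^n\big[p+(i-1)(q-1)\big]^{2n}.\tag{5}$$

*Heights* [25, Chapter 3]. The absolute logarithmic height $\mathrm h$ of algebraic numbers satisfies
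$$\mathrm h(ab)\le\mathrm h(a)+\mathrm h(b),\qquad \mathrm h(a\pm b)\le\mathrm h(a)+\mathrm h(b)+\log2,$$
and $\mathrm h(a^k)=|k|\,\mathrm h(a)$ for $a\ne0$ and $k\in\mathbb Z$. For $P\in\mathbb Z[Y_1,\dots,Y_n]\setminus\{0\}$, algebraic $\gamma_1,\dots,\gamma_n$ and algebraic $a\ne0$,
$$\mathrm h(P(\gamma))\le\log L(P)+\deg P\sum_j\mathrm h(\gamma_j),\qquad \big|\log|a|\big|\le[\mathbb Q(a):\mathbb Q]\,\mathrm h(a).\tag{6}$$

We also use the following lemma, whose proof is recalled in Appendix C.1.

**Lemma 1.** *Let $N\ge2$. For rational arguments, $O(\log^3N)$ arithmetic operations and comparisons suffice to compute, with error at most $2^{-N}$, each of the following: $\sqrt y$ for $y\in[2^{-N},2^N]$, $\log y$ for $y\in[1/2,2]$, and $e^u$ for $|u|\le1/4$.*

**Step 1 - A polynomial differential system.** To each square root gate $g$ attach the function $\bar g=1/(2g)$. To each gate $g=\log g_a$ attach $\bar g=1/g_a$. Besides the sum and product rules, we have
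$$\begin{aligned}
g&=1/g_a: & \partial_kg&=-g^2\,\partial_kg_a,\\
g&=\exp g_a: & \partial_kg&=g\,\partial_kg_a,\\
g&=\sqrt{g_a}: & \partial_kg&=\bar g\,\partial_kg_a, & \partial_k\bar g&=-2\bar g^3\,\partial_kg_a,\\
g&=\log g_a: & \partial_kg&=\bar g\,\partial_kg_a, & \partial_k\bar g&=-\bar g^2\,\partial_kg_a .
\end{aligned}\tag{7}$$
Let $G=(G_1,\dots,G_n)$, with $n\le2s$, list the gates and the attached functions. Each rule raises the degree by at most $3$ and at most doubles the largest length so far. By induction over the gates,
$$\partial_kG_j=\Xi_{jk}(G),\qquad \Xi_{jk}\in\mathbb Z[Y_1,\dots,Y_n],\quad \deg\Xi_{jk}\le3s,\quad L(\Xi_{jk})\le2^s.\tag{8}$$

**Step 2 - Proof of Proposition 1.** Suppose that $f$ has order $m$. Choose $v\in\mathbb R^d\setminus\{0\}$ at which the degree $m$ part of $f$ does not vanish. Then $f(tv)$ has order $m$ in $t$.

By (8), $t\mapsto G(tv)$ is a trajectory of the vector field with components $\sum_kv_k\Xi_{jk}$. This field never vanishes, because its components along the input gates are $v_1,\dots,v_d$. Apply (5) to the coordinate function of the output, with $p=n$ and $q=3s$. Each bracket in (5) is at most $nq\le6s^2$, so
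$$m\le2^{4s}s\,(6s^2)^{4s}\le(4s)^{9s}.$$

**Step 3 - Reduction to one input.** Substitute $x_k=t^{e_k}$, with $e_k$ as in (2). The monomial $x^\alpha$ becomes $t$ raised to the power
$$(\mu+1)^d|\alpha|+\sum_k\alpha_k(\mu+1)^{k-1}.$$
Suppose that $f$ has order $m\le\mu$. When $|\alpha|=m$, the second term is less than $(\mu+1)^d$ and determines $\alpha$. Monomials of higher degree give strictly larger exponents. The terms of degree $m$ therefore do not cancel, and so $f\equiv0$ if and only if $f(t^{e_1},\dots,t^{e_d})\equiv0$.

By repeated squaring, the latter function is computed by an anchored erf-free network of size at most $s_1$. For the rest of this appendix, $f$ denotes this one-input function and $s$ denotes $s_1$. Thus $M=\mu(s)\ge2^{18s}$.

**Step 4 - Proof of Proposition 2.** Let $\gamma=G(0)$. By (A.2), exp gates have value $1$ at the origin and log gates have value $0$. Each square root at most doubles the degree of the field generated so far, so all $\gamma_j$ lie in one number field of degree at most $2^s$. Induction gives $\mathrm h(g_i(0))\le2^i-1$, and hence $\mathrm h(\gamma_j)\le2^s$. By (6), every nonzero $\gamma_j$ satisfies
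$$2^{-M}\le e^{-4^s}\le|\gamma_j|\le e^{4^s}\le2^M.\tag{9}$$

Fix a gate $g=\sum_kc_kt^k$. By (8), $g^{(k)}=P_k(G)$, where $P_0$ is a variable and $P_{k+1}=\sum_j\Xi_{j1}\,\partial P_k/\partial Y_j$. Therefore
$$\deg P_k\le1+k(3s-1),\qquad L(P_{k+1})\le2^s\deg(P_k)\,L(P_k).$$
It follows that $L(P_k)\le k!\,(3s2^s)^k\le k!\,8^{sk}$. Since $c_k=P_k(\gamma)/k!$, we obtain
$$|c_k|\le8^{sk}e^{3sk4^s}\le2^{Mk}\qquad(k\ge1).\tag{10}$$

Every gate's series thus converges for $|t|<2^{-M}$, and
$$|g(t)-g(0)|\le2^{M+1}t_*\le2^{-3M}\qquad(|t|\le t_*).\tag{11}$$
By (9) and (11), on this disc the arguments of the reciprocal, square root and logarithm gates stay within relative distance $1/2$ of their values at the origin. By the identity theorem, the series satisfy the defining relations of the gates on the whole disc. Hence the network is regular at $t_*$, and its values there are the sums of the series. In particular, $f\equiv0$ gives $f(t_*)=0$.

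Now let $f\not\equiv0$, and let $c_m$ be its first nonzero coefficient. Proposition 1 gives $m\le M$, so $\deg P_m\le3sM$. By (6) and the bound $\log M\le18s^2$,
$$\mathrm h(c_m)\le2\log m!+3sM+6s^22^sM\le45s^22^sM .$$
Hence $\big|\log|c_m|\big|\le45s^24^sM\le M^2/2$, which gives $|c_m|\ge2^{-M^2}$. By (10),
$$\sum_{k>m}|c_k|t_*^k\le2\,(2^Mt_*)^{m+1}\le2^{-M^2-1}t_*^m .$$
Consequently $|f(t_*)|\ge2^{-M^2-1}t_*^M\ge2^{-5M^3}$. This proves Proposition 2.

**Step 5 - Evaluation.** Set $N=6M^3$, so that $\log N$ is polynomial in the size of the input. Compute $t_*$ by repeated squaring. Evaluate the gates in order, using exact arithmetic for the rational operations and Lemma 1 for the others.

By (9), each gate is $(2^{3M}-1)$-Lipschitz in the maximum norm as long as its arguments are within $2^{-2M}$ of their values at the origin. In that region the arguments also lie in the ranges of Lemma 1. By (11) and induction, the computed values stay in that region, and the error at gate $i$ is at most $2^{3Mi-N}$.

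The computed output $\hat f$ therefore satisfies $|\hat f-f(t_*)|\le2^{-5M^3-2}$. By Step 4,
$$f\equiv0\iff|\hat f|<2^{-5M^3-1}.$$
The total number of operations is polynomial. To obtain the reduction to PosSLP, store each rational number as a pair of gates, for its numerator and denominator, in one growing integer circuit. Each operation adds $O(1)$ gates, and each comparison takes $O(1)$ oracle calls. ∎

## B Proofs of other Theorems

### B.1 Proof of Theorem 2

Let $I$ be the integer computed by a PosSLP instance, and put $a=4I-2$. Then $|a|\ge2$, and $a>0$ exactly when $I>0$. We have
$$\mathrm{RMS}_0(a,ax)=\operatorname{sign}(a)\,\mathrm{RMS}_0(1,x).$$
The networks $\mathrm{RMS}_0(a,ax)$ and $\mathrm{RMS}_0(1,x)$ are regular on $\mathbb R$. They are anchored because they have no exp, log or erf gates. They are equivalent exactly when $I>0$.

For the second claim, put $h=(a-1/a)/2$. Then $1+h^2=(a+1/a)^2/4$, so
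$$\mathrm{RMS}_1(h)=\operatorname{sign}(a)\,\frac{a^2-1}{a^2+1}.$$
This equals $(a^2-1)/(a^2+1)$ exactly when $I>0$. ∎

### B.2 Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound we use the following observation.

**Lemma 2.** *Let $A\subseteq A[y]$ be integral domains. Let $\pi$ be a homomorphism from $A[y]$ to an integral domain that is injective on $A$. If $y$ is algebraic over $A$, or if $\pi(y)$ is transcendental over $\pi(A)$, then $\pi$ is injective.*

*Proof.* In the first case, every nonzero $b\in A[y]$ satisfies an equation $a_0+a_1b+\dots+a_kb^k=0$ with $a_j\in A$ and $a_0\ne0$. Then $\pi(b)=0$ would force $\pi(a_0)=0$. In the second case, $\pi(\sum_ja_jy^j)=0$ forces every $\pi(a_j)$ to vanish. ∎

**Step 1 - Counting transcendence degrees.** Call the argument of an exp gate, or the value of a log gate, an *exponent*. If $w$ is an exponent, then $w$ and $e^w$ are both gate values.

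Among the first $i$ gates, let $r_i$ be the dimension of the rational span of the exponents. Let $\ell_i$ be the number of nonzero erf arguments, counted up to sign. We claim that
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_i)=d+r_i+\ell_i\qquad(i\ge d).\tag{12}$$
A gate raises the left side by at most one. A gate that does not raise $r_i+\ell_i$ is algebraic over the earlier gates. This proves "$\le$". By (A.2), all exponents and erf arguments vanish at the origin. Proposition 3 therefore applies to a basis of the exponents and to representatives of the nonzero erf arguments, and it gives "$\ge$".

In particular, a gate that raises $r_i+\ell_i$ is transcendental over the earlier gates.

**Step 2 - The algorithm.** We build an erf-free network with gates $\tilde g_i$ and additional inputs $z_1,z_2,\dots$. All gates other than erf gates are copied.

At an erf gate whose copied argument is $\tilde v$, we use Theorem 1 to test whether $\tilde v\equiv0$, and whether $\tilde v\equiv\pm\tilde v_k$ for a previously recorded argument $\tilde v_k$. If so, we replace the gate by $0$ or by $\pm z_k$, respectively. Otherwise we record $\tilde v$ and replace the gate by a fresh input. Finally, we test whether the output $\tilde f$ vanishes.

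The gate values at the origin are unchanged, so every network tested is anchored. The algorithm makes $O(s^2)$ tests.

**Step 3 - Correctness.** Let $v_k(x)$ be the original argument that corresponds to $\tilde v_k$. Let $\pi$ be the substitution $z_k=\operatorname{erf}v_k(x)$, a homomorphism between rings of analytic germs at the origin. Since erf is odd, induction gives $\pi(\tilde g_i)=g_i$.

We show that $\pi$ is injective on $A_i=\mathbb C[\tilde g_1,\dots,\tilde g_i]$. This is clear for $i=d$. Assume it for $i$. By Lemma 2, it suffices to show that $\tilde g_{i+1}$ is algebraic over $A_i$ or that $g_{i+1}$ is transcendental over $\pi(A_i)$. The first alternative holds for constants, rational operations and square roots. By Step 1, the second holds whenever $r_i+\ell_i$ increases. Three cases remain.

- *An exp gate whose exponent satisfies $nw=\sum_jn_jw_j$,* with integers $n\ge1$ and $n_j$ and earlier exponents $w_j$. The copies $\tilde w,\tilde w_j$ lie in $A_i$, so they satisfy the same relation by injectivity. Then $\tilde g_{i+1}^{\,n}=\prod_j(e^{\tilde w_j})^{n_j}$ lies in the fraction field of $A_i$.

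- *A log gate whose exponent satisfies such a relation.* After clearing denominators, $(e^w)^n=\prod_j(e^{w_j})^{n_j}$ is a polynomial relation in $\pi(A_i)$, so it also holds for the copies. The germ $n\tilde w-\sum_jn_j\tilde w_j$ then has exponential $1$ and vanishes at the origin, so it is zero. Hence $\tilde g_{i+1}=\tilde w\in A_i$.

- *An erf gate with argument $0$ or $\pm v_k$.* By injectivity, the copied argument is $0$ or $\pm\tilde v_k$. The algorithm then sets $\tilde g_{i+1}$ to $0$ or $\pm z_k$, which lies in $A_i$.

Thus $\pi$ is injective on $A_s$, and $f\equiv0$ if and only if $\tilde f\equiv0$. ∎

### B.3 Proof of Corollary 1

For any functions $\phi_1,\dots,\phi_m$, the dimension of their span is the largest rank of the matrix $[\phi_j(x^{(l)})]_{j,l\in[m]}$ over all choices of the points $x^{(l)}$.

Treat these points as inputs, together with $\theta$ in part (b). The entries of the matrix are then outputs of anchored networks of polynomial size, where in part (b) we use the rules (7). By analyticity, the required number is the rank of this matrix over the field of meromorphic germs at the origin.

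Every minor has a division-free circuit of polynomial size [5], so Theorem 3 decides whether it vanishes. Starting from the empty minor, add a row and a column whenever this gives a nonzero minor. When no such extension exists, the Schur complement is zero, and the current size is the rank. This takes $O(m^3)$ tests. ∎

### B.4 Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Treat $\beta$ as an additional input. The resulting network computes $F(x,\beta)=f_\beta(x)$ and is anchored at $(0,0)$. By (A.3), each function $\beta\mapsto\partial_x^\alpha F(0,\beta)$ is analytic on an open interval containing $[0,\infty)$. Hence $F\equiv0$ if and only if $f_\beta\equiv0$ for all $\beta\ge0$, and Theorem 3 gives the upper bound.

The networks of Theorem 2 satisfy (A.3) and do not depend on $\beta$, which gives the lower bound. This remains true when their products are implemented by (3), since that identity holds at every temperature.

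If $F\not\equiv0$, one of the functions $\partial_x^\alpha F(0,\cdot)$ is nonzero and has countably many zeros. There are countably many networks, so we may take $B$ to be the union of one such zero set for each of them. ∎

**Proof of Corollary 2.** Let the vocabulary be $[V]$, and let $n\in\mathbb N^V$ count the letters of a string. By induction over the layers, all positions carrying the letter $a$ have the same hidden vector $h_a$. An attention head with query, key and value maps $q,k,v$ returns
$$\frac{\sum_bn_b\,e^{\beta q(h_a)^\top k(h_b)}\,v(h_b)}{\sum_bn_b\,e^{\beta q(h_a)^\top k(h_b)}} .$$

The difference between the two encoders at the letter $a$ is therefore a function $\Phi_a(n,\beta)$ computed by a network of polynomial size. As a function of $n$, it is continuous on $[0,\infty)^V\setminus\{0\}$, analytic on $(0,\infty)^V$, and invariant under positive scaling.

If the encoders agree on all strings, then $\Phi_a$ vanishes at all positive rational $n$, hence on $(0,\infty)^V$. The converse follows by continuity. It remains to apply Theorem 4 to each coordinate of $\Phi_a(\mathbf 1+x,\beta)$, for each $a\in[V]$. ∎

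### B.5 Proof of Theorem 5

**Step 1 - A transfer statement.** Let $C$ be the set of constant functions in the rational span of the exp arguments of $\mathcal N_1$. We claim that $f_1\equiv0$ implies $f_\beta\equiv0$ for all $\beta\ge0$, provided that:

- no erf gate of $\mathcal N_1$ has a nonzero constant argument, and
- (4) holds for every $\mathbb Q$-linearly independent tuple in $C$.

This claim contains case (b).

Define $r_i$ and $\ell_i$ for $\mathcal N_1$ as in Appendix B.2, and let $K_i$ be the field generated over $\mathbb Q$ by the first $i$ gates of $\mathcal N_1$. We first show that
$$\operatorname{trdeg}_{\mathbb Q}K_i=d+r_i+\ell_i\qquad(i\ge d).\tag{13}$$
The inequality "$\le$" follows as for (12).

For the converse, choose a basis of the span of the exponents that consists of integer combinations of them. We may take it to consist of constants $\kappa_1,\dots,\kappa_a$ and of $r_i-a$ functions that are independent modulo constants. These elements and their exponentials lie in $K_i$. By Proposition 3, $K_i$ contains $d+r_i-a+\ell_i$ elements that are algebraically independent over $\mathbb C$. By (4), it also contains $a$ constants that are algebraically independent over $\mathbb Q$. This proves (13).

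Now let $A_i$ be the $\mathbb Q$-algebra generated by the first $i$ gates of $\mathcal N_\beta$, viewed as analytic functions of $(x,\beta)$ on a connected neighborhood of $\{0\}\times[0,\infty)$. This is an integral domain, and $\beta$ itself is not among the generators. Let $\pi$ be restriction to $\beta=1$. We prove by induction that $\pi$ is injective on $A_i$, using Lemma 2.

- Constants, rational operations and square roots are algebraic over $A_i$.
- If a gate raises $r_i+\ell_i$, its value at $\beta=1$ is transcendental over $K_i$ by (13).
- If an exp gate does not raise $r_i$, its argument satisfies $nu=\sum_jn_ju_j$ at $\beta=1$, with integers $n\ge1$ and $n_j$. By injectivity this holds for all $\beta$. Hence $(e^{\beta u})^n=\prod_j(e^{\beta u_j})^{n_j}$, and the gate is algebraic over $A_i$.
- If an erf gate does not raise $\ell_i$, then at $\beta=1$ its argument is zero or equals an earlier erf argument up to sign. By injectivity the same holds for all $\beta$, so the gate lies in $A_i$.

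Thus $\pi$ is injective on $A_s$, which proves the claim.

**Step 2 - Nondegenerate networks.** Call a network *good* if $C$ consists of algebraic numbers and no erf gate of $\mathcal N_1$ has a nonzero constant argument. By the Lindemann–Weierstrass theorem, Step 1 applies to good networks. We show that every initial segment of a nondegenerate network is good.

Suppose that the first $i$ gates form a good network. Only an exp or erf gate in position $i+1$ needs attention. In the exp case, let $U$ be an integer combination of the exp arguments of the first $i+1$ gates. In the erf case, let $U$ be the argument of the new gate. In both cases $U$ is computed from the first $i$ gates by ring operations. Suppose that $U(x,1)$ is constant.

Compute $U(x,\beta)-U(x',\beta)$ from two copies of the first $i$ gates, with independent inputs $x$ and $x'$. This network is good, because the sum of a function of $x$ and a function of $x'$ is constant only when both are constant. Its output vanishes at $\beta=1$, hence at every $\beta$ by Step 1. So $U$ does not depend on $x$.

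In the erf case, nondegeneracy gives $U=0$. In the exp case, it gives $U=U(0,0)$. This number is algebraic, since at $\beta=0$ every exp gate returns $1$ and every erf gate returns $0$. The first $i+1$ gates therefore form a good network, and case (a) follows.

**Step 3 - Complexity.** In both cases, Theorem 4 now decides whether $f_1\equiv0$. The networks of Theorem 2 have no exp or erf gates, so they give the lower bound.

It remains to check nondegeneracy. Let $u_j$ be the exp arguments. Every linear relation among the functions $u_j(x,\beta)-u_j(x',\beta')$ is also a relation among the functions $u_j(x,\beta)-u_j(x',\beta)$. The first condition of Definition 1 is the converse. It therefore holds exactly when the two families span spaces of equal dimension, which Corollary 1(a) decides. The second condition requires two zero tests for each erf gate. ∎

## C Auxiliary Results

### C.1 Proof of Lemma 1

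We follow [6, 7] and count operations instead of bits.

**Square roots.** By taking reciprocals we may assume $y\ge1$. For $j=\lceil\log_2N\rceil,\dots,0$, divide $y$ by $4^{2^j}$ if the quotient is at least $1$. This reduces the problem to $y\in[1,4)$. Starting from $z=2$, the iteration $z\leftarrow(z+y/z)/2$ sends a relative error $\epsilon\in[0,1]$ to $\epsilon^2/(2+2\epsilon)$. For any $N'\ge N$, we thus reach relative error $2^{-N'}$ with $O(\log N')$ operations. The choice $N'=2N$ gives the stated absolute error.

**Logarithms.** Let $\mathrm{AGM}(a,b)$ be the common limit of the iteration $(a,b)\leftarrow\big((a+b)/2,\sqrt{ab}\big)$, and put $J(k)=1/\mathrm{AGM}(1,k)$. By [6, Chapter 7],
$$\tfrac\pi2J(k)=\log(4/k)+O\big(k^2\log(1/k)\big)\qquad(k\downarrow0).$$
Hence $J(\delta^2/y)-J(\delta^2)=\frac2\pi\log y+O(\delta^2)$ uniformly for $y\in[1/2,2]$. Dividing by the same expression at $y=1+\delta$ gives
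$$\log y=\delta\,\frac{J(\delta^2/y)-J(\delta^2)}{J(\delta^2/(1+\delta))-J(\delta^2)}+O(\delta).$$
Take $\delta=2^{-N-c}$ for a large absolute constant $c$. The three values of $J$ are $O(\log(1/\delta))$, so it suffices to compute them with relative error $O(\delta^3)$.

One step of the iteration sends the ratio $\rho=a/b\ge1$ to a ratio $\rho'\ge1$ with $\rho'\le\sqrt\rho$ and $\rho'-1\le(\rho-1)^2/8$. The limit lies between the two iterates, so $O(\log N)$ steps suffice. Each step is increasing in both arguments and homogeneous of degree one. Computing the square roots with relative error $\delta^4$ therefore changes the result by a factor $(1\pm\delta^4)^{O(\log N)}$. The total cost is $O(\log^2N)$.

**Exponentials.** Put $\eta=2^{-N-6}$. Start from $y=1$ and repeat $y\leftarrow y(1+u-\lambda)$, where $|\lambda-\log y|\le\eta$. If the error $\epsilon=u-\log y$ satisfies $|\epsilon|\le1/4$, then $y\in[1/2,2]$, and the next error has absolute value at most
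$$\epsilon^2+2\eta\le\max(2\epsilon^2,4\eta).$$
After $O(\log N)$ steps we have $|\epsilon|\le4\eta$, so $|y-e^u|\le8\eta$. The total cost is $O(\log^3N)$. ∎

### C.2 Proof of Proposition 3

Let $\mathcal M$ be the field of meromorphic germs at the origin, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$, with universal derivation $\mathrm d$. We use three standard facts [2, 18].

*(F1)* Elements of $\mathcal M$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent over $\mathcal M$.

*(F2)* Each $\partial_i$ induces an $\mathcal M$-linear form $\iota_i$ on $\Omega$ and an additive map $D_i:\Omega\to\Omega$, given by
$$\iota_i(\mathrm db)=\partial_ib,\qquad D_i(a\,\mathrm db)=\partial_ia\,\mathrm db+a\,\mathrm d(\partial_ib).$$

*(F3)* Suppose that $c_l\in\mathbb C$ are linearly independent over $\mathbb Q$ and that $\sum_lc_l\,\mathrm dy_l/y_l+\mathrm db=0$, with $y_l\in\mathcal M\setminus\{0\}$ and $b\in\mathcal M$. Then every $y_l$ is constant [18, Proposition 4].

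Appending $-v_k^2$ to the list of the $w_j$ raises the transcendence degree by at most one. We may therefore assume that every $v_k^2$ is a rational combination of the $w_j$ plus a constant.

**Step 1 - Invariant forms.** For a holomorphic germ $w$, put $\omega(w)=\mathrm d(e^w)/e^w-\mathrm dw$. This map is $\mathbb Q$-linear and vanishes on constants. Define
$$y_k=e^{-v_k^2},\qquad z_k=\tfrac{\sqrt\pi}2\operatorname{erf}v_k,\qquad \zeta_k=\omega(-v_k^2),\qquad \theta_k=\mathrm dz_k-y_k\,\mathrm dv_k-z_k\zeta_k .$$
Each $\zeta_k$ is a rational combination of the forms $\omega(w_j)$.

Since $\partial_iz_k=y_k\,\partial_iv_k$, every $\iota_i$ annihilates all $\omega(w)$ and all $\theta_k$. So does every $D_i$. Indeed, $D_i\omega(w)=\mathrm d(\partial_ie^w/e^w)-\mathrm d(\partial_iw)=0$, and
$$D_i\theta_k=\partial_iv_k\,\big(\mathrm dy_k+2v_ky_k\,\mathrm dv_k-y_k\zeta_k\big)=0.$$

It suffices to prove that $\omega(w_1),\dots,\omega(w_r),\theta_1,\dots,\theta_\ell$ are linearly independent over $\mathcal M$. Applying the $\iota_i$ then shows that they remain independent together with $\mathrm dx_1,\dots,\mathrm dx_d$. All these forms lie in the span of the differentials of the generators in the proposition, so (F1) gives the result.

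Suppose that they are dependent, and take the first form in the list that is a combination of its predecessors. Applying the $D_i$ to this relation shows that its coefficients are constants.

**Step 2 - The forms $\omega(w_j)$ are independent.** Let $\sum_ja_j\omega(w_j)=0$ with $a_j\in\mathbb C$. Write $a_j=\sum_ln_{jl}c_l$, where the $n_{jl}$ are integers and the $c_l$ are linearly independent over $\mathbb Q$. By (F3), each $\exp(\sum_jn_{jl}w_j)$ is constant. The hypothesis on the $w_j$ forces all $n_{jl}$ to vanish, so all $a_j$ vanish.

**Step 3 - The shape of a relation.** After renumbering, we therefore have
$$\theta_1=\sum_{k\in S}b_k\theta_k+\chi.\tag{14}$$
Here $1\notin S$, the $b_k$ are nonzero constants, and $\chi$ is a constant combination of the $\omega(w_j)$. The forms $\omega(w_j)$ and $\theta_k$, for $k\in S$, are independent.

The forms $\omega(w)$ are closed, and direct computation gives $\mathrm d\theta_k=\zeta_k\wedge\theta_k$. Taking the exterior derivative of (14) yields
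$$\sum_{k\in S}b_k(\zeta_1-\zeta_k)\wedge\theta_k+\zeta_1\wedge\chi=0 .$$
By independence, $\zeta_k=\zeta_1$ for $k\in S$, and $\zeta_1\wedge\chi=0$. Since $v_1$ is not constant, Step 2 gives $\zeta_1\ne0$. Hence $\chi=b\zeta_1$ for a constant $b$.

Put $q=v_1^2$. For $k\in S$, Step 2 also gives $v_k^2=q+c_k$ for a constant $c_k$, which is nonzero because $v_k\ne\pm v_1$. In particular, $y_k=e^{-c_k}y_1$. Set
$$H=\frac{z_1-\sum_{k\in S}b_kz_k+b}{y_1}.$$
Dividing (14) by $y_1$ gives
$$\mathrm dH-H\,\mathrm dq=\Big(\frac1{2v_1}-\sum_{k\in S}\frac{b_ke^{-c_k}}{2v_k}\Big)\mathrm dq.\tag{15}$$

**Step 4 - Contradiction.** By (15) and (F1), $H$ is algebraic over $\mathbb C(q)$. Work in the finite extension of $\mathbb C(q)$ generated by $H$, $v_1$ and the $v_k$ with $k\in S$, and let a prime denote $\mathrm d/\mathrm dq$. Equation (15) becomes
$$(Hv_1)'-\Big(1+\frac1{2q}\Big)Hv_1=\frac12-\sum_{k\in S}\frac{b_ke^{-c_k}}2\,\frac{v_1}{v_k}.$$

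The square of $v_1/v_k$ is $q/(q+c_k)$, which is not a square in $\mathbb C(q)$. Hence $v_1/v_k$ has trace zero over $\mathbb C(q)$. The trace commutes with differentiation, so the normalized trace $\rho\in\mathbb C(q)$ of $Hv_1$ satisfies
$$\rho'-\Big(1+\frac1{2q}\Big)\rho=\frac12 .$$

A pole of $\rho$ at a nonzero point would leave an uncancelled pole of $\rho'$. A pole of order $m$ at $0$ would leave a nonzero multiple of $(m+\frac12)q^{-m-1}$. So $\rho$ is a nonzero polynomial, and the term $\rho/(2q)$ forces $\rho(0)=0$. The left side then has degree $\deg\rho\ge1$, which is a contradiction. ∎
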